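# ONE CORNER IN THE ATTENUATION GIVES UNIQUENESS IN REGION OF INTEREST EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the interior problem for the attenuated Radon transform in the plane. The attenuation is known, bounded and compactly supported, and data are given in both directions along every line through a region of interest (ROI). Suppose that the attenuation is piecewise constant near one point of the ROI and has a corner there. We prove that the data then determine every compactly supported $L^2$ activity in the whole plane. No further information on the activity is needed, and the ROI may be arbitrarily small. The same holds if an edge in the ROI has a jump in a higher derivative, or is smooth and nowhere analytic. Hence, if uniqueness fails, every piecewise analytic interface between two constant attenuation values in the ROI is a single analytic curve. A circular interface shows that this exception does occur.

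## 1. INTRODUCTION

This article is about the *interior problem* of single photon emission tomography (SPECT). An activity $f$ emits photons inside a body with known attenuation $a$, and they are counted only along lines that meet an open *region of interest* $\Omega$. Such data arise when a camera with a small field of view is centered on one organ.

Without attenuation, ROI data do not determine $f$, even in $\Omega$ [14, 15], and uniqueness is obtained by restricting the unknown. Klann, Quinto and Ramlau [11] proved that a compactly supported function that is piecewise constant (PC) in the ROI is determined everywhere by its ROI data. This hypothesis suits an attenuation map, which reflects anatomy. It is less suitable for a tracer, whose variation within an organ is what one wants to measure.

We show that in SPECT the hypothesis can be moved from the unknown to the medium. *One corner of the attenuation in the ROI removes the whole null space of the interior problem* (Theorem 2.3). So does a smooth edge that is nowhere analytic (Theorem 2.4). Together with [11], this shows that a truncated transmission scan and a truncated emission scan determine both $a$ and $f$ everywhere, provided that $a$ is PC in the ROI and has a corner there (Corollary 2.6).

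The data are modeled by the *attenuated Radon transform*

$$(1.1)\qquad R_af(\theta,s)=\int_{\mathbb R}f(s\theta^\perp+t\theta)\exp\Big(-\int_t^\infty a(s\theta^\perp+t'\theta)\,dt'\Big)dt ,$$

where $\theta=(\cos\varphi,\sin\varphi)$, $\theta^\perp=(-\theta_2,\theta_1)$ and $s\in\mathbb R$. We write $R$ for $R_0$. Throughout, $a\in L^\infty(\mathbb R^2)$ is real, $f\in L^2(\mathbb R^2)$, and both have compact support. We call $f$ a *null function* if $R_af=0$ for almost every oriented line meeting $\Omega$. Thus each line is measured in both directions, as in a $360^\circ$ scan.

We briefly review earlier work. For $a=0$, the interior problem has a unique solution if $f$ is known on an open part of the ROI [4, 9], or is PC or piecewise polynomial in the ROI [10, 11, 23]. For variable attenuation and complete data, $R_a$ was inverted by Arbuzov, Bukhgeim and Kazantsev [1] and by Novikov [17]; see the survey [6]. Certain truncated data sets that include the boundary of the body are treated in [16] for uniform attenuation and in [7] for variable attenuation. Local tomography recovers singularities of $f$ from ROI data when the attenuation is smooth [12].

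Nearest to our results are the theorems of Yu, Yang, Jiang and Wang on interior SPECT [21, 22]. They assume uniform attenuation, and an activity that is known on a subregion or is piecewise polynomial in the ROI. Holman and Richardson [8] use the singularities caused by edges and corners of a PC attenuation for a different purpose, namely to recover the attenuation from complete data. Our theorems also have analogues in scattering theory, where corners [2] and nonanalytic boundaries [3, 19] obstruct invisibility.

Section 2 contains an example and the statements of the results. Section 3 derives an identity that every null function satisfies. We apply it at corners in Section 4 and along smooth edges in Section 5. Section 6 gives a consequence for weighted wavelet regularization, and Section 7 lists what remains open.

## 2. UNIQUENESS AND NONUNIQUENESS FOR THE ATTENUATED INTERIOR PROBLEM

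We write $D(r)$ for the open disk of radius $r$ about the origin. We begin by showing that a jump of the attenuation in the ROI is not enough by itself.

**Example 2.1.** Let $a=\kappa\chi_{D(1)}$ with $\kappa>0$, and let $\Omega=D(2)$. Take a smooth, radial, compactly supported $f_1\ne0$ with $Rf_1=0$ for $|s|<2$, as in [11, Example 2.1]. Let $f=f_1$ outside $D(1)$ and $f=f_2$ in $D(1)$, with $f_2$ radial. For $|s|\ge1$ we have $R_af=Rf_1$, so $f\neq0$. For $|s|<1$ and $T=\sqrt{1-s^2}$, the equation $R_af=0$ reads

$$\int_{-T}^Tf_2\cosh(\kappa t)\,dt=\cosh(\kappa T)\int_{-T}^Tf_1\,dt .$$

Regard $f_2$ as a function of $1-|x|^2$ and the right side as a function $H$ of $v=T^2$. Then $H$ is $\sqrt v$ times a smooth function on $[0,1]$. Put

$$k_+(v)=v^{-1/2}\cosh(\kappa\sqrt v),\qquad k_-(v)=v^{-1/2}\cos(\kappa\sqrt v).$$

The equation becomes $k_+*f_2=H$, with convolution on the half-line. The Laplace transforms of $k_\pm$ are $\sqrt{\pi/p}\,e^{\pm\kappa^2/4p}$, so $k_+*k_-=\pi$. Hence $f_2=\pi^{-1}(k_-*H)'$ is a bounded solution, and $f$ is a nonzero null function.

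We say that $a$ is *PC near* $x_0$ if finitely many arcs cut a small disk about $x_0$ into sectors on each of which $a$ is constant. The arcs $\gamma_j$ start at $x_0$, are otherwise disjoint, and are regular and $C^\infty$ up to their endpoints. Let $\kappa_j\neq0$ be the jump of $a$ when $\gamma_j$ is crossed counterclockwise, so that $\sum_j\kappa_j=0$. The *net jump* of a line through $x_0$ is the sum of the $\kappa_j$ over the arcs tangent to that line at $x_0$.

**Definition 2.2.** Let $a$ be PC near $x_0$.

(i) The point $x_0$ is a *corner* if exactly two or three lines through it have nonzero net jump.

(ii) It is a *knot* if there are exactly two arcs, they have the same tangent line, and as graphs over that line they have different Taylor series at $x_0$.

Corners include the points where two arcs meet nontangentially. They also include every junction of three arcs that are not all tangent to one line. For a pixel image, or a finite Haar sum as in [11], a grid point is a corner when the four surrounding values, in cyclic order, satisfy $a_1-a_2+a_3-a_4\ne0$. Knots include the points where a spline boundary has a jump in its curvature or in a derivative of its curvature.

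**Theorem 2.3.** *Suppose that $\Omega$ contains a corner or a knot of $a$. If $f\in L^2$ has compact support and $R_af=0$ for almost every oriented line meeting $\Omega$, then $f=0$ in $\mathbb R^2$.*

Away from the one point, $a$ need only be bounded and measurable. Our second theorem concerns edges with no break in any derivative.

**Theorem 2.4.** *Let $\Gamma\subset\Omega$ be a $C^\infty$ embedded open arc. Suppose that near $\Gamma$ the attenuation takes two different constant values, one on each side. If there is a nonzero null function, then $\Gamma$ is real analytic on a dense open subset.*

The proofs are in Sections 4 and 5. We first draw two consequences.

**Corollary 2.5.** *Let $\Gamma\subset\Omega$ be a simple curve made of finitely many regular arcs, each analytic up to and including the points where they join. Suppose that near $\Gamma$ the attenuation takes two different constant values, one on each side. Unless $\Gamma$ is a single regular analytic curve, the only null function is $f=0$.*

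*Proof.* Suppose there is a nonzero null function. By Theorem 2.3, two arcs that join have the same tangent line and the same Taylor series at the joint. They are therefore the two halves of one analytic arc. $\square$

**Corollary 2.6.** *Let $\Omega$ be bounded. Let $a$ and $\tilde a$ be PC in $\Omega$ in the sense of [11], and let $a$ have a corner or a knot in $\Omega$. If $Ra=R\tilde a$ and $R_af=R_{\tilde a}\tilde f$ for all oriented lines meeting $\Omega$, then $a=\tilde a$ and $f=\tilde f$ in $\mathbb R^2$.*

*Proof.* By [11, Theorem 2.2], two compactly supported integrable functions that are PC in $\Omega$ and have the same integrals over the lines meeting $\Omega$ are equal. So $a=\tilde a$. Apply Theorem 2.3 to $f-\tilde f$. $\square$

This uses the full strength of [11, Theorem 2.2], because the weight in (1.1) depends on $a$ outside the ROI.

*Remark 2.7.* Replace the disk in Example 2.1 by an inscribed regular $n$-gon. For every $n$ the null space is trivial, yet the ROI data of the function $f$ from that example tend to zero as $n\to\infty$. So no stability estimate can hold uniformly over the attenuations in Theorem 2.3.

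## 3. THE SETUP

Let $f$ be a null function. Since $a$ is real, we may assume that $f$ is real. Take any point of $\Omega$ as the origin. Choose $0<\varepsilon<L$ so that $D(\varepsilon)\subset\Omega$ and the supports of $a$ and $f$ lie in $D=D(L)$.

**3.1. Complex directions.** This subsection follows Novikov [17, 18]. We include proofs because $a$ is only bounded. For $\lambda\in\mathbb C\setminus\{0\}$ and $z=x_1+ix_2$, put

$$\theta(\lambda)=\Big(\frac{\lambda+\lambda^{-1}}2,\frac{\lambda-\lambda^{-1}}{2i}\Big),\qquad \zeta(x,\lambda)=x\cdot\theta(\lambda)^\perp=\frac{\lambda^{-1}z-\lambda\bar z}{2i}.$$

For $\lambda=e^{i\varphi}$ these are the real direction $\theta$ and the coordinate $s$. For $|\lambda|\ne1$, the map $\zeta(\cdot,\lambda)$ is a real linear isomorphism $\mathbb R^2\to\mathbb C$. It preserves orientation if $|\lambda|<1$ and reverses it if $|\lambda|>1$. For $|\lambda|<1$ define

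$$T_\lambda\psi(x)=\frac1{2\pi i}\int\frac{\psi(x')\,dx'}{\zeta(x-x',\lambda)},\qquad w(x,\lambda)=T_\lambda a(x).$$

The kernel of $T_\lambda$ is $\lambda/(\pi(z-\lambda^2\bar z))$. Thus $w$ is continuous in $(x,\lambda)$ and holomorphic in $\lambda$, and $w(x,0)=0$.

Write $\lambda=e^{-\eta+i\varphi}$ with $\eta>0$, and $x=s\theta^\perp+t\theta$ with $\theta=\theta(e^{i\varphi})$. Then $\zeta=s\cosh\eta-it\sinh\eta$, and the Fourier transform of the kernel in $s$ is

$$\frac{\operatorname{sgn}t-\operatorname{sgn}\sigma}{2\cosh\eta}\,e^{-|\sigma t|\tanh\eta}.$$

This formula shows that $\theta(\lambda)\cdot\nabla T_\lambda\psi=\psi$. It also shows that the operators $T_\lambda$ are uniformly bounded on $L^2(D)$ and converge strongly, as $\eta\to0$, to

$$(3.1)\qquad \psi\mapsto\frac12\int\operatorname{sgn}(t')\,\psi(x-t'\theta)\,dt'+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{R\psi(\theta,s')}{s-s'}\,ds' .$$

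For each $t\neq0$, the real part of the kernel has $L^1(ds)$ norm $1/(2\cosh\eta)$. Hence $|\operatorname{Re}w|\le L\|a\|_\infty$.

By (3.1), the radial limit of $w$ is $w(x,\theta)=A(x,\theta)+iB(\theta,s)$, where $B$ is real and

$$A(x,\theta)=\tfrac12Ra(\theta,s)-\int_0^\infty a(x+t'\theta)\,dt'.$$

Define

$$g(\theta,s)=R\big(e^{w(\cdot,\theta)}f\big)(\theta,s)=e^{Ra/2+iB}R_af,\qquad G(\theta,s)=\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{g(\theta,s')}{s-s'}\,ds',$$

and write $g=\sum_ng_n(s)e^{in\varphi}$. Since $f$ is a null function, $g$ is supported in $\varepsilon\le|s|\le L$.

In the next lemma, (a) is Novikov's range condition [18] and (b) is Natterer's moment condition [15].

**Lemma 3.1.** *(a) For almost every $x\in D$, the integral $\int_0^{2\pi}e^{-w(x,\theta)}G(\theta,x\cdot\theta^\perp)\,d\varphi$ is real.*

*(b) For $n\geq1$, the function $g_{-n}$ is orthogonal to all polynomials of degree less than $n$.*

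*(c) If $g=0$, then $f=0$.*

*Proof.* The function $U(\lambda)=e^{-w}T_\lambda(e^wf)$ is bounded and holomorphic in the unit disk, with values in $L^2(D)$, and $U(0)=0$. Along each radius, $e^{\pm w}$ converges boundedly and in measure. So $U$ has the radial limits

$$\frac12e^{-A}\int\operatorname{sgn}(t')\,(e^Af)(x-t'\theta)\,dt'+e^{-w}G .$$

The first term is real and the mean over $\varphi$ is $U(0)=0$. This proves (a).

If $g=0$, the boundary values of $U$ are real, so $U=0$. Applying $\theta(\lambda)\cdot\nabla$ to $T_\lambda(e^wf)=0$ gives (c).

Finally, $\int e^wf\,(\lambda\zeta)^j\,dx$ is bounded and holomorphic in the disk, with boundary values $e^{ij\varphi}\int g\,s^j\,ds$. Its negative Fourier coefficients vanish, which is (b). $\square$

**3.2. The identity on an inner circle.** The gap in the support of $g$ lets us move the integral in (a) into the unit disk, where $w$ is much better behaved. We use the notation

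$$\langle F\rangle_r=\frac1{2\pi}\int_0^{2\pi}F(re^{i\varphi})\,d\varphi,\qquad F^*(\lambda)=\overline{F(1/\bar\lambda)} .$$

Then $\overline{\langle F\rangle_r}=\langle F^*\rangle_{1/r}$. The functions $\theta_1$, $\theta_2$ and $\zeta(x,\cdot)$, for real $x$, are unchanged by $*$.

We call a continuous function $F$ on $|\lambda|=r$ *extendible* if it extends holomorphically to $|\lambda|<r$. Equivalently, $\langle\lambda^nF\rangle_r=0$ for all $n\ge1$. The extendible functions form an algebra that is closed under uniform limits.

**Lemma 3.2.** *There are $r\in(0,1)$ and smooth functions $G_j$ on $|\lambda|=r$, with $|G_j|\le C(2/\varepsilon)^j$, such that*

$$(3.2)\qquad E(x)=\Big\langle e^{-w(x,\lambda)}\sum_{j\ge0}G_j(\lambda)\,\zeta(x,\lambda)^j\Big\rangle_r\quad\text{is real for }|x|<r\varepsilon/2 .$$

*If $f\ne0$, then $\lambda^{-j}G_j$ fails to be extendible for some $j$.*

*Proof.* For $|s|<\varepsilon$ we have $G(\theta,s)=\sum_js^j\sum_nG_{j,n}e^{in\varphi}$, where

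$$G_{j,n}=-\frac1{2\pi i}\int g_n(s)\,s^{-j-1}\,ds .$$

In particular, $\sum_n|G_{j,n}|^2\le C\varepsilon^{-2j}$.

Let $n\ge1$ and $l=\lfloor n/2\rfloor$, and let $\xi\in\mathbb C$ satisfy $|\xi|\le\varepsilon/2$. Then

$$\int\frac{g_{-n}(s)}{\xi-s}\,ds=\int\frac{g_{-n}(s)}{\xi-s}\Big(\frac{L^2-s^2}{L^2-\xi^2}\Big)^lds$$

by Lemma 3.1(b), since the two kernels differ by a polynomial in $s$ of degree less than $n$. Define $r_0\in(0,1)$ by $r_0^2=(L^2-\varepsilon^2)/(L^2-\varepsilon^2/4)$. The right side is $O(r_0^n)$, and Cauchy's estimates give

$$|G_{j,-n}|\le C(2/\varepsilon)^jr_0^n .$$

So $G_j(\lambda)=\sum_nG_{j,n}\lambda^n$ is holomorphic in $r_0<|\lambda|<1$ and attains its boundary values on the unit circle in $L^2$. Fix $r\in(r_0,1)$. The stated bound on $G_j$ follows.

Insert the series for $G$ into Lemma 3.1(a). Since $e^{-w(x,\cdot)}$ is bounded and holomorphic, each integral can be moved to $|\lambda|=r$, where $|\zeta|\le|x|/r$. This gives (3.2) for almost every $x$, and then for every $x$ by continuity.

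Suppose that every $\lambda^{-j}G_j$ is extendible. Then $G_{j,n}=0$ for $j>n$, so each $g_n$ is orthogonal to all high powers of $1/s$. As in the proof of [11, Lemma 2.4], the Stone–Weierstrass theorem gives $g_n=0$ on $\varepsilon\le|s|\le L$. Hence $g=0$, and $f=0$ by Lemma 3.1(c). $\square$

In Sections 4 and 5 we assume that $f\ne0$, and *$m$ denotes the least index for which $\lambda^{-m}G_m$ is not extendible*. For $j<m$, the function $G_j\zeta^j=(\lambda^{-j}G_j)(\lambda\zeta)^j$ is extendible. Since $w(x,0)=0$, its contribution to $E$ is a constant multiple of $z^j$.

## 4. CORNERS AND KNOTS

Put the corner or knot at the origin. We will see that $w$ has a logarithmic term there, so $e^{-w}$ contains every power of the logarithm. Each power gives a separate condition on $G_m$. Together these conditions force $\lambda^{-m}G_m$ to be extendible.

**Lemma 4.1.** *There are an integer $k\ge1$ and a rational function $c=c^*$ of the form*

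$$(4.1)\qquad c(\lambda)=\lambda^{k+1}N(\lambda^2)/\Delta(\lambda^2),$$

*where $N$ and $\Delta$ are coprime nonzero polynomials with no zeros off the unit circle, such that the following holds. If the unit vector $e$ is not tangent to any arc at $0$, then as $\rho\to0^+$, uniformly on $|\lambda|=r$,*

$$(4.2)\qquad w(\rho e,\lambda)\sim w(0,\lambda)+\sum_{j\ge1}\alpha_j\rho^j+\log\rho\sum_{j\ge k}\beta_j\rho^j,\qquad \beta_k=\frac{c(\lambda)\,\zeta(e,\lambda)^k}{2\pi i}.$$

*Proof.* We suppress $\lambda$ from the notation. The part of $a$ outside a small disk contributes a function that is smooth near $0$. The gradient of the remaining part consists of the measures $\kappa_j(\gamma_j')^\perp dt$ on the arcs and a measure on the boundary of the disk. Therefore

$$\frac d{d\rho}w(\rho e)=\frac1{2\pi i}\sum_j\kappa_j\int_{\zeta(\gamma_j)}\frac{\psi_j\,d\sigma}{\xi-\sigma}+\text{a smooth function of }\rho ,$$

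where

$$\xi=\rho\,\zeta(e),\qquad\sigma=\zeta(\gamma_j(t)),\qquad\psi_j=\frac{\det(\gamma_j'(t),e)}{\zeta(\gamma_j'(t))} .$$

Since $d\sigma/dt\ne0$, the density $\psi_j$ has a formal Taylor series $\hat\psi_j$ in $\sigma$. Let $P$ be its part of degree at most $n$. The Cauchy integral of $P$ is $P(\xi)\log\rho$ plus a smooth function of $\rho$. The remainder $\psi_j-P$ is $O(t^{n+1})$, and $|\xi-\sigma|\ge C^{-1}(\rho+t)$. So the Cauchy integral of the remainder is $C^n$ up to $\rho=0$.

Thus $dw/d\rho$ is asymptotic to a power series plus

$$\frac{\log\rho}{2\pi i}\sum_j\kappa_j\hat\psi_j(\rho\,\zeta(e)).$$

We integrate in $\rho$. It remains to find the first term of this sum.

*Corner.* Let $v_j$ be the unit tangent of $\gamma_j$ at $0$, also viewed as a complex number. We have $\det(v,e)=(v\cdot\theta)\zeta(e)-\zeta(v)(e\cdot\theta)$ and $\sum_j\kappa_j=0$. Hence $\sum_j\kappa_j\hat\psi_j(0)=c\,\zeta(e)$, where

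$$c(\lambda)=\sum_j\kappa_j\frac{v_j\cdot\theta}{\zeta(v_j)}=i\sum_j\kappa_j\frac{v_j^2+\lambda^2}{v_j^2-\lambda^2}.$$

As a function of $\lambda^2$, this has one simple pole on the unit circle for each line with nonzero net jump. So it has degree two or three. It vanishes at $0$ and $\infty$. Its zeros, counted with multiplicity, are symmetric in the unit circle because $c=c^*$. A third zero must therefore lie on the circle. This proves (4.1) and (4.2) with $k=1$.

*Knot.* Rotate so that the arcs lie on graphs $x_2=y_j(x_1)$ with $y_j'(0)=0$. Their Taylor series differ by $d\,x_1^k+\cdots$, with $d\ne0$ and $k\ge2$. We have $\kappa_2=-\kappa_1$ and, whatever the directions of the arcs,

$$\psi_j=\frac{e_2-e_1y_j'}{\theta_1y_j'-\theta_2},\qquad\sigma=\theta_1y_j-\theta_2x_1 .$$

On both arcs $x_1=-\sigma/\theta_2+O(\sigma^2)$ as a formal series, and the two series differ by $O(\sigma^k)$. The derivative of $\psi_j$ with respect to $y_j'$ at $y_j'=0$ is $-\zeta(e)/\theta_2^2$. Hence

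$$\hat\psi_1-\hat\psi_2=(-1)^kkd\,\zeta(e)\,\theta_2^{-k-1}\sigma^{k-1}+O(\sigma^k).$$

This gives (4.2) with $c=(-1)^k\kappa_1d\,\theta_2^{-k-1}$. Since $\theta_2=(\lambda^2-1)/(2i\lambda)$, this $c$ has the form (4.1). $\square$

**Lemma 4.2.** *Let $c=c^*$ be as in (4.1), let $m\geq0$, and let $Q$ be continuous on $|\lambda|=r$. Suppose that*

$$(4.3)\qquad i^n\big\langle c^n\,\zeta(e,\cdot)^{kn+m}\,Q\big\rangle_r\in\mathbb R$$

*for all $n\ge1$ and all $e$ in an arc of unit vectors. Then $\lambda^{-m}Q$ is extendible.*

*Proof.* Below, $N$ and $\Delta$ stand for $N(\lambda^2)$ and $\Delta(\lambda^2)$. Put

$$b=\lambda^{-k}c=\lambda N/\Delta .$$

This function is odd, and its only zero in the unit disk is a simple zero at $0$. It vanishes at $\infty$ because $c=c^*$. Let $\mathcal A$ be the complex span of the functions $b^n\lambda^{2l}$ with $n\ge1$ and $0\le l\le kn$. It is closed under products.

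Condition (4.3) says that

$$\langle c^n\zeta^{kn+m}Q\rangle_r=(-1)^n\langle c^n\zeta^{kn+m}Q^*\rangle_{1/r}.$$

Both sides are homogeneous polynomials in $e_1\pm ie_2$. Comparing coefficients gives

$$(4.4)\qquad\big\langle F(\lambda)\,\lambda^{-m}Q\big\rangle_r=\big\langle F(-\lambda)\,\lambda^{-m}Q^*\big\rangle_{1/r}\qquad\text{for all }F\in\mathcal A .$$

*Step 1: $\mathcal A$ is large.* Let $\nu$ be the degree of $\Delta$ in $\lambda$. Let $\mathcal B$ consist of the functions $P(\lambda)/\Delta^n$ with $n\geq1$ and $\deg P\le n\nu$. These are the rational functions whose poles on the Riemann sphere are zeros of $\Delta$. We claim that

$$b^M\mathcal B\subset\mathcal A\quad\text{for some }M .$$

The increasing union $\mathcal A'=\bigcup_Mb^{-M}\mathcal A$ is an algebra containing $b^{\pm1}$ and $\lambda^2$. There are polynomials $P_1,P_2$ in $\lambda^2$ with $P_1\lambda^2N^2+P_2\Delta^2=1$. Thus

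$$\Delta^{-2}=P_1b^2+P_2\quad\text{and}\quad(\lambda N)^{-2}=P_1+P_2b^{-2}$$

belong to $\mathcal A'$. So do $1/\Delta$, $1/N$ and $\lambda=b\Delta/N$. We can therefore choose $M$ with $b^M\lambda^j/\Delta\in\mathcal A$ for $0\le j\le\nu$. This is the claim for $n=1$.

Now let $n\ge2$ and $\deg P\le n\nu$. The polynomial $\lambda N$ is prime to $\Delta$ and has degree less than $\nu$. So $P=P_3\lambda N+P_4\Delta$ with $\deg P_3<\nu$ and $\deg P_4\le(n-1)\nu$. Then

$$P/\Delta^n=b\,P_3/\Delta^{n-1}+P_4/\Delta^{n-1},$$

and the claim follows by induction on $n$.

*Step 2: the two circles separate.* The disks $|\lambda|\le r$ and $1/r\le|\lambda|\le\infty$ have connected complement, and this complement contains the zeros of $\Delta$. Let $j\ge0$. By Runge's theorem, elements of $\mathcal B$ approximate $\lambda^j$ uniformly on the first disk and $0$ on the second. Step 1 and (4.4) give

$$\langle\lambda^jb^M\lambda^{-m}Q\rangle_r=0 .$$

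So $b^M\lambda^{-m}Q$ is extendible. Hence $\lambda^{-m}Q$ extends meromorphically to $|\lambda|<r$, with no pole except possibly at $0$.

*Step 3: there is no pole.* Suppose there is a pole of order $n\ge1$, and take $F=b^n$ in (4.4). The left side is the value of $b^n\lambda^{-m}Q$ at $0$, which is not zero. Since $b^*=\lambda^{2k}b$, the complex conjugate of the right side is

$$(-1)^n\big\langle\lambda^{2kn+2m}\,b^n\lambda^{-m}Q\big\rangle_r=0 .$$

This is a contradiction. $\square$

*Proof of Theorem 2.3.* Suppose $f\ne0$, and let $e$ be as in Lemma 4.1. By (4.2), $e^{-w(\rho e,\lambda)}$ has an asymptotic expansion in the functions $\rho^l(\log\rho)^n$ with $l\ge kn$. The coefficient of $\rho^{kn}(\log\rho)^n$ is $e^{-w(0,\lambda)}(-\beta_k)^n/n!$.

Insert this into (3.2), and consider the term $\rho^{m+kn}(\log\rho)^n$ for $n\ge1$. The indices $j<m$ contribute only a polynomial to $E$. The indices $j>m$ contribute $(\log\rho)^n$ only with higher powers of $\rho$. So the coefficient of this term in $E(\rho e)$ is

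$$\frac{i^n}{(2\pi)^nn!}\big\langle c^n\,\zeta(e,\cdot)^{kn+m}\,Q\big\rangle_r,\qquad Q=e^{-w(0,\cdot)}G_m .$$

Since $E$ is real and asymptotic expansions are unique, (4.3) holds. By Lemma 4.2, $\lambda^{-m}G_m=e^{w(0,\cdot)}\lambda^{-m}Q$ is extendible. This contradicts the choice of $m$. $\square$

## 5. SMOOTH EDGES

A smooth edge produces no logarithms. Instead, (3.2) gives an equation for the edge itself. We continue this equation into a complex half-neighborhood and reflect, following a method of Lewy [13].

*Proof of Theorem 2.4.* Take any point of $\Gamma$ as the origin, and write $\Gamma$ nearby as $\gamma(t)=(t,y(t))$ with $y(0)=y'(0)=0$. It suffices to show that $y$ is analytic near some point of every small interval $I$ about $0$. Let $V^+$ and $V^-$ be the parts of a small disk above and below $\Gamma$. Let $a^\pm$ be the values of $a$ there, and put $\kappa=a^+-a^-$.

*Step 1: the jump relation.* Let $|\lambda|=r$. As in Lemma 4.1, $\nabla w$ is a smooth function plus a Cauchy integral over a smooth arc with smooth density. So $w$ is smooth up to $\Gamma$ from each side, jointly in $x$ and $\lambda$. Since $w$ is continuous and $\theta\cdot\nabla w=a$, the jump of $\partial_2w$ at $\gamma(t)$ is $\kappa/(\theta_2-y'\theta_1)$.

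Let $H(x,\lambda)$ be the expression inside the brackets in (3.2), and let $H^\pm$ be its restrictions to $V^\pm$. On $\Gamma$,

$$(5.1)\qquad H^+=H^-=H,\qquad\partial_2H^+-\partial_2H^-=-\frac{\kappa H}{\theta_2-y'\theta_1}.$$

*Step 2: continuation to complex points.* In $V^\pm$, the function $w-a^\pm\lambda\bar z$ is annihilated by $\theta\cdot\nabla$, so it is a holomorphic function of $\zeta$. Hence

$$H^\pm(x,\lambda)=e^{-a^\pm\lambda(x_1-ix_2)}\,h^\pm(\zeta(x,\lambda),\lambda),$$

with $h^\pm(\cdot,\lambda)$ holomorphic on $\zeta(V^\pm,\lambda)$. Extend $h^\pm$ smoothly to a full neighborhood of $\zeta=0$. With $\zeta(X,\lambda)=X\cdot\theta^\perp$, the same formula defines $H^\pm(X,\lambda)$ for small $X\in\mathbb C^2$. For $|\lambda|=1/r$, set $H^\pm(X,\lambda)=\overline{H^\pm(\bar X,1/\bar\lambda)}$.

On both circles, $H^\pm$ is holomorphic in $X$ wherever $\zeta(X,\lambda)\in\zeta(V^\pm,\lambda)$. For small $p\in\mathbb C$ define

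$$\Psi(X,p)=\Big\langle\frac{H^+(X,\cdot)}{\theta_2-p\theta_1}\Big\rangle_r-\Big\langle\frac{H^-(X,\cdot)}{\theta_2-p\theta_1}\Big\rangle_{1/r}.$$

This function is smooth, and it is holomorphic in $p$. It is holomorphic in $X$ on the open set $W$ defined by

$$\zeta(X,\lambda)\in\zeta(V^+,\lambda)\ \text{ for }|\lambda|=r,\qquad\zeta(X,\lambda)\in\zeta(V^-,\lambda)\ \text{ for }|\lambda|=1/r .$$

The real vector $v$ with $\zeta(v,\lambda)=i\zeta(\gamma',\lambda)$ points to the left of $\gamma'$ if $|\lambda|<1$, and to the right if $|\lambda|>1$. Therefore

$$(5.2)\qquad\gamma(t)+i\tau\gamma'(t)+O(\tau^2)\in W\quad\text{for small }\tau>0 .$$

In particular, by continuity, the differential of $\Psi$ is complex linear at $X=\gamma(t)$. The jump of $\partial_2E$ across $\Gamma$ is real, so (5.1) gives

$$\Psi(\gamma(t),y'(t))=0\qquad(t\in I).$$

*Step 3: three cases.*

*Case 1: $\Psi(\gamma(t),\cdot)\not\equiv0$ for some $t\in I$.* Let $n\geq1$ be the least order of the zero $p=y'(t)$ as $t$ ranges over $I$, attained at $t_0$. Then $\partial_p^{n-1}\Psi(\gamma(t),y'(t))=0$ on $I$, while $\partial_p^n\Psi(\gamma(t_0),y'(t_0))\neq0$. The implicit function theorem gives $y'=\Theta(t,y)$ near $t_0$. Here $\Theta$ is smooth near $\gamma(t_0)$ in $\mathbb C^2$ and holomorphic on $W$.

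Solve the ordinary differential equation

$$\partial_\tau Y=i\,\Theta(t+i\tau,Y),\qquad Y|_{\tau=0}=y(t).$$

By (5.2), $(t+i\tau,Y)\in W$ for small $\tau>0$. There $Z=\partial_tY-\Theta$ satisfies $\partial_\tau Z=i(\partial_2\Theta)Z$, and $Z=0$ at $\tau=0$. Hence $Z=0$, so $Y$ is holomorphic in $t+i\tau$. Its boundary values $y(t)$ are real. By the Schwarz reflection principle, $y$ is analytic near $t_0$.

*Case 2: $\Psi(\gamma(t),p)\equiv0$, but $\partial_2\Psi(\gamma(t_0),p_0)\ne0$ for some $t_0\in I$ and some $p_0$.* Near $\gamma(t_0)$, the equation $\Psi(X_1,Y,p_0)=0$ has a unique smooth solution $Y(X_1)$. It equals $y$ on the real axis, and its differential is complex linear there. By (5.2), its graph lies in $W$ for small $\operatorname{Im}X_1>0$, so $Y$ is holomorphic there. Reflection again shows that $y$ is analytic near $t_0$.

*Case 3: $\Psi(\gamma(t),p)\equiv0$ and $\partial_2\Psi(\gamma(t),p)\equiv0$.* We show that this is impossible. Suppose that continuous functions $F_1,F_2$ satisfy

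$$\Big\langle\frac{F_1}{\theta_2-p\theta_1}\Big\rangle_r=\Big\langle\frac{F_2}{\theta_2-p\theta_1}\Big\rangle_{1/r}\quad\text{for all small }p .$$

Expanding in $p$ gives the same equality with the multiplier $\theta_2^{-1}P(\theta_1/\theta_2)$, for any polynomial $P$. Now $\theta_1/\theta_2=i(\lambda^2+1)/(\lambda^2-1)$ is a Möbius function of $\lambda^2$. It maps $|\lambda|\le r$ and $|\lambda|\ge1/r$ onto disjoint closed disks in $\mathbb C$. By Runge's theorem, the multiplier can approximate $\lambda^{2l+1}$ on the inner circle and $0$ on the outer one. It can also approximate $0$ on the inner circle and $\lambda^{-2l-1}$ on the outer one, for any $l\geq0$. So the odd parts of $F_1$ and $F_2^*$ are extendible.

Apply this to $\Psi$ and $\partial_2\Psi$. At each point $\gamma(t)$, the odd parts of $H$, $\partial_2H^+$ and $\partial_2H^-$ are extendible. By (5.1), so is the odd function $H_{\rm even}/(\theta_2-y'\theta_1)$. Its extension vanishes at $0$, where $\theta_2-y'\theta_1$ has a simple pole. So $H_{\rm even}$ is extendible too.

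Hence $e^wH=\sum_jG_j\,\zeta(\gamma(t),\cdot)^j$ is extendible for every $t\in I$. Subtract the terms with $j<m$, divide by $t^m$, and let $t\to0$. It follows that $\lambda^{-m}G_m\,(1-\lambda^2)^m$ is extendible, and therefore so is $\lambda^{-m}G_m$. This contradicts the choice of $m$. $\square$

## 6. TIKHONOV REGULARIZATION WITH A WEIGHTED SPARSITY PENALTY

In [11], the weighted wavelet method is shown to converge on a space spanned by finitely many Haar functions, where the ROI transform is injective. For the attenuations considered here, that restriction can be dropped.

Let $S$ be a square and $(\phi_j)$ an orthonormal basis of $L^2(S)$, for example the full Haar basis. Let $1\le p\le2$, and let the weights satisfy $\inf_j\omega_j>0$. Write $R_{a,\lim}$ for the restriction of $R_a$ to the lines meeting $\Omega$, and put $J(u)=\sum_j\omega_j|(u,\phi_j)_{L^2}|^p$.

**Corollary 6.1.** *Suppose that $\Omega$ contains a corner or a knot of $a$. Let $f\in L^2(S)$ with $J(f)<\infty$, and let $\|z^\delta-R_{a,\lim}f\|_{L^2}\le\delta$. Let $f^\delta$ minimize*

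$$\|R_{a,\lim}u-z^\delta\|_{L^2}^2+\alpha J(u)\qquad\text{over }u\in L^2(S).$$

*If $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$, then $f^\delta\to f$ in $L^2(S)$.*

*Proof.* Daubechies, Defrise and De Mol [5] proved the following for any bounded injective operator between Hilbert spaces; see also [11, Theorem 4.1]. Under the stated conditions on $p$, $\omega_j$ and $\alpha$, the minimizers are unique and converge in norm to the solution of least penalty. The operator $R_{a,\lim}$ is bounded on $L^2(S)$, and it is injective by Theorem 2.3. So that solution is $f$. $\square$

## 7. CONCLUSIONS

With a known attenuation and $360^\circ$ data, the interior problem of SPECT has a unique compactly supported $L^2$ solution as soon as the attenuation has one corner or knot in the ROI. For a piecewise analytic interface between two constant values, uniqueness can fail only if the interface is analytic, and the circle shows that it then can fail.

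Several questions remain open. We have not decided which analytic edges admit null functions. Our theorems do not cover junctions outside Definition 2.2, such as those with four or more lines of nonzero net jump. They also do not cover smooth edges that are analytic on a dense open set but not everywhere. Finally, we prove no stability estimate or convergence rate. By Remark 2.7, any such estimate must depend on the shape of the edge.

## REFERENCES

[1] E. V. Arbuzov, A. L. Bukhgeim, and S. G. Kazantsev. Two-dimensional tomography problems and the theory of A-analytic functions. *Siberian Adv. Math.*, 8:1–20, 1998.

[2] E. Blåsten, L. Päivärinta, and J. Sylvester. Corners always scatter. *Comm. Math. Phys.*, 331:725–753, 2014.

[3] F. Cakoni and M. S. Vogelius. Singularities almost always scatter: regularity results for non-scattering inhomogeneities. *Comm. Pure Appl. Math.*, 76, 2023.

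[4] M. Courdurier, F. Noo, M. Defrise, and H. Kudo. Solving the interior problem of computed tomography using a priori knowledge. *Inverse Problems*, 24:065001, 2008.

[5] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[6] D. V. Finch. The attenuated x-ray transform: recent developments. In *Inside Out: Inverse Problems and Applications*, MSRI Publications 47, 2003.

[7] H. Fujiwara, K. Sadiq, and A. Tamasan. Partial inversion of the 2D attenuated X-ray transform with data on an arc. arXiv:1710.07676.

[8] S. Holman and P. Richardson. SPECT with a multi-bang assumption on attenuation. *Inverse Problems*, 36:125005, 2020.

[9] J. Ilmavirta and K. Mönkkönen. Unique continuation of the normal operator of the X-ray transform and applications in geophysics. *Inverse Problems*, 36:045014, 2020.

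[10] E. Katsevich, A. Katsevich, and G. Wang. Stability of the interior problem with polynomial attenuation in the region of interest. *Inverse Problems*, 28:065022, 2012.

[11] E. Klann, E. T. Quinto, and R. Ramlau. Wavelet methods for a weighted sparsity penalty for region of interest tomography. *Inverse Problems*, 31:025001, 2015.

[12] P. Kuchment, K. Lancaster, and L. Mogilevskaya. On local tomography. *Inverse Problems*, 11:571–589, 1995.

[13] H. Lewy. A note on harmonic functions and a hydrodynamical application. *Proc. Amer. Math. Soc.*, 3:111–113, 1952.

[14] P. Maaß. The interior Radon transform. *SIAM J. Appl. Math.*, 52:710–724, 1992.

[15] F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, Philadelphia, 2001.

[16] F. Noo, M. Defrise, J. D. Pack, and R. Clackdoyle. Image reconstruction from truncated data in single-photon emission computed tomography with uniform attenuation. *Inverse Problems*, 23:645–667, 2007.

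[17] R. G. Novikov. An inversion formula for the attenuated X-ray transformation. *Ark. Mat.*, 40:145–167, 2002.

[18] R. G. Novikov. On the range characterization for the two-dimensional attenuated x-ray transformation. *Inverse Problems*, 18:677–700, 2002.

[19] M. Salo and H. Shahgholian. Free boundary methods and non-scattering phenomena. *Res. Math. Sci.*, 8:58, 2021.

[20] J. Yang, H. Yu, M. Jiang, and G. Wang. High-order total variation minimization for interior tomography. *Inverse Problems*, 26:035013, 2010.

[21] J. Yang, H. Yu, M. Jiang, and G. Wang. High-order total variation minimization for interior SPECT. *Inverse Problems*, 28:015001, 2012. (The emission counterpart of [20].)

[22] H. Yu, J. Yang, M. Jiang, and G. Wang. Interior SPECT: exact and stable ROI reconstruction from uniformly attenuated local projections. *Commun. Numer. Methods Engrg.*, 25:693–710, 2009.

[23] H. Yu and G. Wang. Compressed sensing based interior tomography. *Phys. Med. Biol.*, 54:2791–2805, 2009.
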